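# Online Prediction with Missing Data: The Optimal Polynomial-Time Competitive Ratio under LPN, and a Szegő-Type Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of a bounded time series under the squared loss, when both the signal and the missing data are adversarial. Anava, Hazan and Zeevi (2015) compete with the best autoregressive (AR) predictor that fills gaps with its own forecasts, with regret exponential in the look-back window. We determine what polynomial resources can achieve.

A simple algorithm loses at most $V(\alpha)$ times as much as every stationary AR predictor $\alpha$, plus a sublinear term governed by the model's memory. Here $V(\alpha)$ is the variance of the model under unit noise. Assuming that learning parities with noise (LPN) is hard, this factor is exact. For every $V>1$, no polynomial-time algorithm attains a smaller constant against the models with $V(\alpha)\le V$, even with an additive term of $T^{1-\delta}$ times a polynomial in the parameters.

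On any bounded sequence that has a power spectrum, with density $f$, the same algorithm asymptotically loses at most $(\int\sqrt f)^2$ per time step, whatever data is missing. For every continuous positive $f$, suitably scaled down, no forecaster can guarantee less.

## 1. Introduction

The AR model predicts the next value of a time series by a linear combination of the previous $p$ values. When some of these are missing, a common remedy is to substitute the forecasts that were made for them. The prediction then becomes a high-degree polynomial in the coefficients, and fitting them is a non-convex problem.

Anava et al. (2015) showed that one can still compete online with the best such predictor, without statistical assumptions. They require every $d$ consecutive time points to contain $p$ consecutive observations. For the squared loss their regret is $O(2^d\sqrt F)$, where $F$ is the number of observations. They asked about the dependence on $d$ and about ARMA models. They also proposed a fast heuristic, OGDIMPUTE, for which they gave no guarantee.

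In this paper we ask how well one can predict through arbitrary gaps when nothing is allowed to be exponential. We give sharp answers for two benchmarks: the recursive predictor just described, and the spectrum of the complete signal. Both are attained by one variant of OGDIMPUTE.

### 1.1. Informal Statement of Our Results

Let $L_T$ be the total loss of our algorithm on the revealed time points, and let $L_T(\alpha)$ be that of the recursive predictor with coefficients $\alpha$. For a stationary model driven by unit-variance noise, let $V(\alpha)$ be its variance and $\rho_k$ its autocorrelations. We measure its memory by $\tau(\alpha)=\sum_{k\ge1}k(k+1)\rho_k^2$.

**Theorem 3.1.** *For every signal in $[-1,1]$, every pattern of missing data, and every stationary $\alpha$ of any order,*
$$\sqrt{L_T}\le\sqrt{V(\alpha)L_T(\alpha)}+2\tau(\alpha)+12 .$$

The algorithm has no parameters and needs no bound on the gaps. The factor $V(\alpha)$ turns out to be the exact computational threshold.

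**Theorem 3.4 (informal).** *Assume that LPN is hard, and fix $V>1$ and $R<V$. No polynomial-time algorithm guarantees $\mathbb E L_T\le R\,L_T(\alpha)+\mathrm{poly}(p,d,\tau)\,T^{1-\delta}$ for all stationary $\alpha\in[-1,1]^p$ with $V(\alpha)\le V$ and $\tau(\alpha)\le\tau$. This holds even under the gap condition of Anava et al.*

With complete data, the best linear prediction error for a spectral density $f$ is $\exp\int\log f$, by the Szegő–Kolmogorov formula. Our third result is its counterpart for adversarially missing data.

**Theorem 3.5 (informal).** *If the complete signal has a spectrum with density $f$, then $\limsup L_T/T\le(\int\sqrt f)^2$ for every pattern. For continuous positive $f$, scaled by a small enough constant, this is optimal, even if an arbitrarily small fraction of the data is missing.*

For example, take an AR spectrum of any order with $\|\alpha\|_1\le0.99$. Our total loss is then asymptotically at most $4.6$ times that of the best linear predictor running on the complete data.

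### 1.2. Related Work

The classical approach to missing data assumes a stochastic model and relies on Kalman filtering and EM (Shumway & Stoffer, 1982; Sinopoli et al., 2004). Online prediction of complete time series without such a model was studied by Singer & Feder (1999) and Anava et al. (2013). The closest work to ours is Anava et al. (2015), whose setting and benchmark we adopt. Their bound has factor one and an exponential additive term. Chen et al. (2019) compare online AR methods for missing values empirically. For missing features outside time series, see Rostamizadeh et al. (2011) and Hazan et al. (2015).

The ingredients of our algorithm are known. Regressing on one's own residuals is pseudo-linear regression (Ljung, 1977). Making residuals orthogonal to chosen features is the theme of defensive forecasting (Vovk et al., 2005). For a kernel known in advance, Lemma 3.3 corresponds to the worst-case bounds for the LMS rule (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). We need that bound for all smooth shift-invariant kernels at once. The quantity $(\int\sqrt f)^2$ is familiar from half-whitening in signal coding (Jayant & Noll, 1984). We are not aware of its earlier use as a prediction error.

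LPN (Blum et al., 1993) is a standard source of hardness for improper learning (Kalai et al., 2008). Rohatgi et al. (2025) use it to limit approximation ratios in misspecified next-token prediction. Foster et al. (2016) prove hardness for online regression with limited access to features. These works concern other models and do not give the threshold of Theorem 3.4.

## 2. Preliminaries and Model

Let $z$ be the lag operator, so that $(zX)_t=X_{t-1}$. For $\alpha\in\mathbb R^p$, write
$$P(z)=1-\sum_{k=1}^p\alpha_kz^k,\qquad H(z)=\frac1{P(z)}=\sum_{k\ge0}h_kz^k .$$
We call $\alpha$ *stationary* if $P$ has no zero in the closed unit disc. In that case define
$$V(\alpha)=\sum_{k\ge0}h_k^2,\qquad \rho_k=\frac1{V(\alpha)}\sum_{j\ge0}h_jh_{j+k},\qquad \tau(\alpha)=\sum_{k\ge1}k(k+1)\rho_k^2 .$$

### 2.1. The Online Setting

At time $t=1,\dots,T$, a forecaster outputs $\tilde X_t$. The value $X_t$ is then either revealed ($m_t=1$) or missing ($m_t=0$). Put $F=\sum_tm_t$. The forecaster's *residual*, *imputed value* and *loss* are
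$$e_t=m_t(X_t-\tilde X_t),\qquad U_t=\tilde X_t+e_t,\qquad L_T=\sum_{t\le T}e_t^2 .$$
Thus $U_t$ equals $X_t$ when the value is revealed, and $\tilde X_t$ otherwise. All these sequences vanish at times $t\le0$, which count as revealed.

### 2.2. Problem Definition

The recursive predictor of Anava et al. (2015) is
$$\tilde X_t^{\rm REC}(\alpha)=\sum_{k=1}^p\alpha_kU^\alpha_{t-k},$$
where $U^\alpha$ is its own imputed sequence. We write $e^\alpha$ for its residuals and $L_T(\alpha)$ for its loss. We also use the complete-data loss $L^{\rm full}_T(\alpha)=\sum_{t\le T}(PX)_t^2$.

By definition $PU^\alpha=e^\alpha$, so $U^\alpha=He^\alpha$. Hence
$$X_t=\sum_{s\le t,\ m_s=1}h_{t-s}\,e^\alpha_s\qquad\text{whenever }m_t=1. \tag{1}$$
In this form, missing data simply deletes rows and columns of a triangular Toeplitz system.

### 2.3. Our Assumptions

Throughout, $X_t\in[-1,1]$. The following two assumptions concern only the computational lower bound.

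**Gap condition.** Every $d$ consecutive time points contain $p$ consecutive revealed ones. Our hard instances satisfy this condition, which makes the lower bound stronger.

**LPN assumption.** Let $s\in\{\pm1\}^n$ be uniform. A *planted* sample is a pair $(x,y)$, where $x\in\{0,1\}^n$ is uniform and $y$ is $\prod_is_i^{x_i}$ with its sign flipped independently with probability $\eta$. In a *null* sample, $y$ is an independent uniform sign. We assume that for every constant $\eta\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes polynomially many planted samples from null samples with constant advantage for all large $n$.

## 3. Our Approach

We do not try to find good AR coefficients. Instead, we make our own residual sequence, padded with zeros at the gaps, look like white noise. This is an online *linear* problem, whatever the pattern. A white sequence cannot correlate strongly with a signal whose energy is concentrated in frequency. On the other hand, our loss is essentially at most that correlation. These two facts give the upper bounds.

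For the lower bound, we build a model that makes this argument tight. It accumulates many tiny residuals into one large forecast, and the sign of that forecast is a secret parity of the missing-data pattern.

### 3.1. Notation and Definitions

We write $\int g$ for $\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega$, and $\hat u(\omega)=\sum_tu_te^{it\omega}$. For a sequence $(a_k)_{k\ge1}$, let
$$\|a\|_*^2=\sum_{k\ge1}k(k+1)a_k^2 .$$
For a polynomial or power series, $\|\cdot\|$ is the Euclidean norm of its coefficients.

**Definition 1.** A *kernel* is a continuous, even, positive function $\kappa$ on the circle with $\int\kappa=1$, whose Fourier coefficients satisfy $\tau(\kappa):=\sum_{k\ge1}k(k+1)\kappa_k^2<\infty$.

### 3.2. Algorithm and Analysis

---
**Algorithm 1**

Set $A_k=B_k=0$ for all $k\ge1$. For $t=1,2,\dots$:

1. Set $\beta_t=\sqrt{4+L_{t-1}}$ and
$$Y_t=\frac1{\beta_t}\sum_{k=1}^{t-1}\frac{A_kU_{t-k}+B_ke_{t-k}}{k(k+1)} .$$
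2. Predict $\tilde X_t$, the projection of $Y_t$ onto $[-1,1]$.
3. Set $e_t=m_t(X_t-\tilde X_t)$ and $U_t=\tilde X_t+e_t$.
4. For $k<t$, add $e_tU_{t-k}$ to $A_k$ and $e_te_{t-k}$ to $B_k$.
---

Round $t$ takes $O(t)$ arithmetic operations. The terms with $A_k$ form a lazy version of OGDIMPUTE that uses all lags. The terms with $B_k$ add the past residuals as features.

**Theorem 3.1.** *Let $\alpha$ be stationary, and let $L^*=\min\{L_T(\alpha),L^{\rm full}_T(\alpha)\}$. For every signal in $[-1,1]$ and every pattern, Algorithm 1 satisfies*
$$L_T\le V(\alpha)L^*+\big(20+4\tau(\alpha)\big)\sqrt{F+1}$$
*and*
$$\sqrt{L_T}\le\sqrt{V(\alpha)L^*}+2\tau(\alpha)+12 .$$

The proof uses two lemmas. In both, $\beta=\sqrt{4+L_T}$.

**Lemma 3.2.** *Let $Z_t=\sum_{k\ge1}(a_kU_{t-k}+b_ke_{t-k})$, for any sequences $a,b$. Then*
$$\sum_{t\le T}e_t(Z_t-\tilde X_t)\le\Big(5+\tfrac12\|a\|_*^2+\tfrac12\|b\|_*^2\Big)\beta .$$

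*Proof.* Let $\Phi_t=\sum_k(A_k^2+B_k^2)/(k(k+1))$, evaluated after round $t$. Since $|U_s|\le1$, $|e_s|\le2$ and $\sum_k1/(k(k+1))=1$,
$$\Phi_t\le\Phi_{t-1}+2\beta_te_tY_t+5e_t^2 .$$
We have $e_tY_t\le e_t\tilde X_t$. Indeed, if $Y_t>1$ then $\tilde X_t=1$ and $e_t\le0$, and the case $Y_t<-1$ is symmetric.

The sequence $\beta_t$ is nondecreasing, and $\sqrt{L_t}\le\beta_t\le\beta$. In particular $e_t^2/\beta_t\le2(\sqrt{L_t}-\sqrt{L_{t-1}})$. Dividing the displayed inequality by $2\beta_t$ and summing gives
$$\frac{\Phi_T}{2\beta}\le\sum_te_t\tilde X_t+5\sqrt{L_T}.$$
Finally, with the values of $A_k,B_k$ after round $T$,
$$\sum_te_tZ_t=\sum_k(a_kA_k+b_kB_k)\le\frac{\Phi_T}{2\beta}+\frac\beta2\big(\|a\|_*^2+\|b\|_*^2\big). \qquad\square$$

**Lemma 3.3.** *Let $\kappa$ be a kernel, and let $u\in\ell_2(\mathbb Z)$ agree with $X$ at the revealed times in $[1,T]$. Then*
$$L_T\le\int\frac{|\hat u|^2}{\kappa}+\big(10+2\tau(\kappa)\big)\beta .$$

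*Proof.* Extend $e$ by zero outside $[1,T]$. Since $e$ vanishes at missing times,
$$I:=\sum_te_tu_t=L_T+\sum_te_t\tilde X_t .$$
Lemma 3.2 with $a=b=0$ gives $L_T\le I+5\beta$. With $a=0$ and $b_k=2\kappa_k$, it gives
$$\int\kappa|\hat e|^2=L_T+2\sum_{k\ge1}\kappa_k\sum_te_te_{t-k}\le I+\big(5+2\tau(\kappa)\big)\beta .$$
By Parseval's identity and the AM–GM inequality,
$$2I\le\int\kappa|\hat e|^2+\int|\hat u|^2/\kappa .$$
Hence $I\le\int|\hat u|^2/\kappa+(5+2\tau(\kappa))\beta$, and the claim follows. $\square$

*Proof of Theorem 3.1.* Take $\kappa=|H(e^{i\omega})|^2/V(\alpha)$. This is a kernel with $\kappa_k=\rho_k$, so $\tau(\kappa)=\tau(\alpha)$. Let $\epsilon$ be either $e^\alpha$ or $PX$, set to zero outside $[1,T]$, and let $u=H\epsilon$.

In both cases $u$ agrees with $X$ at the revealed times in $[1,T]$; in the first case this is (1). Also $\int|\hat u|^2/\kappa=V(\alpha)\sum_t\epsilon_t^2$. So Lemma 3.3 gives
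$$L_T\le V(\alpha)L^*+\big(10+2\tau(\alpha)\big)\beta .$$
The first claim follows from $L_T\le4F$. For the second, substitute $L_T=\beta^2-4$ and solve the quadratic inequality to get $\beta\le\sqrt{V(\alpha)L^*+4}+10+2\tau(\alpha)$. $\square$

Exact arithmetic is not needed. Computing $Y_t$ to within $t^{-2}$ before projecting adds at most $4$ to the right side of Lemma 3.2. With this rounding, the algorithm runs in polynomial time in the bit model, and its loss bound grows by at most a constant.

### 3.3. A Matching Lower Bound for Efficient Algorithms

For $\tau\ge1$, let $\mathcal K(p,V,\tau)$ be the set of stationary $\alpha\in[-1,1]^p$ with $V(\alpha)\le V$ and $\tau(\alpha)\le\tau$. Algorithm 1 attains the factor $V$ against this class, with additive term $O(\tau\sqrt T)$.

**Theorem 3.4.** *Fix constants $V>1$, $0<R<V$, $\delta>0$ and $C>0$. Under the LPN assumption, no randomized algorithm running in time polynomial in $p,d,\tau,T$ and the bit length of the observations guarantees*
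$$\mathbb E L_T\le R\,L_T(\alpha)+(pd\tau)^C\,T^{1-\delta} \tag{2}$$
*for all $\alpha\in\mathcal K(p,V,\tau)$, all signals in $[-1,1]$, and all patterns that satisfy the gap condition. This holds even if the data is fixed in advance and the algorithm is given $p,d,\tau,T$ and the pattern.*

*Proof.* Choose rational constants $v,\varepsilon,\eta$ such that
$$\max\{R,1\}<v<V,\qquad 0<\varepsilon,\eta\le\tfrac18,\qquad(1+\varepsilon)^2v<V,\qquad R\Big(\frac1v+4\eta\Big)<1 .$$
All asymptotics are as $n\to\infty$, uniformly in the secret and the sample. We make no attempt to optimize exponents. Set
$$c=n^{-4},\quad\lambda=1-\frac{c^2}{2(v-1)},\quad\theta=\frac{\varepsilon}{n+1},\quad W=2n^{19},\quad D=1+(2n+1)W,\quad p=D^2 .$$
Note that $1-\lambda=\Theta(n^{-8})$ and $c^2/(1-\lambda^2)\to v-1$.

**Step 1: the comparator.** Given the secret $s$, put $s_0=1$ and define
$$G(z)=\frac{cz}{1+\lambda z^2},\qquad Q(z)=\theta\sum_{j=0}^ns_jz^{(n+1+j)W},\qquad H_s=(1+G)(1+zQ).$$
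Let $P$ be the Taylor polynomial of $1/H_s$ of degree $p$. This defines $\alpha$. We claim that $\alpha\in\mathcal K(p,V,\tau)$ for large $n$, for some $\tau=\mathrm{poly}(n)$ that does not depend on $s$.

We have $1+G=(1+cz+\lambda z^2)/(1+\lambda z^2)$. Since $c^2<4\lambda$, the numerator and the denominator each have the form $(1-\zeta z)(1-\bar\zeta z)$ with $|\zeta|=\sqrt\lambda$. On the disc $|z|\le1+\frac1{2D}$, their moduli therefore lie between $\Omega(n^{-16})$ and $4$. On the same disc, $|zQ|\le\varepsilon\sqrt{\mathrm e}\le\frac12$. So $|H_s|$ and $|1/H_s|$ are at most some $\Lambda=O(n^{16})$ there.

By Cauchy's estimates, on the smaller disc $|z|\le1+\frac1{4D}$,
$$|P-1/H_s|\le\Lambda\sum_{k>p}\Big(1-\frac1{4D+2}\Big)^k=\exp(-\Omega(D)).$$
On this disc, then, $H=1/P$ satisfies $|H|\le2\Lambda$ and $|H-H_s|=o(1)$. Thus $\alpha$ is stationary, and
$$|h_k|\le2\Lambda\Big(1+\frac1{4D}\Big)^{-k}. \tag{3}$$
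It follows that $\tau(\alpha)=O(\Lambda^4D^5)$. Moreover,
$$V(\alpha)\le(1+\varepsilon)^2\Big(1+\frac{c^2}{1-\lambda^2}\Big)+o(1)\le V .$$

To bound the coefficients, write $1/(1+G)=1-cz/(1+cz+\lambda z^2)$. Its nonconstant coefficients have modulus at most $c/\sqrt{\lambda-c^2/4}\le2c$. The nonconstant coefficients of $1/(1+zQ)$ have absolute sum at most $\varepsilon/(1-\varepsilon)$. Hence $|\alpha_k|\le2c+\varepsilon/(1-\varepsilon)\le1$, which proves the claim.

By construction, $H$ and $H_s$ have the same coefficients up to degree $p$. Those of positive degree have modulus at most $c+\varepsilon\le1$.

**Step 2: public waveforms.** Let $w=-z^2$ and $J=n^7+n^9$, which is even. Define
$$M(w)=n^{-6}\sum_{j=0}^{n^6-1}w^j,\qquad g(w)=\frac cv\sum_{j=0}^{n^9}\lambda^{n^9-j}w^j,$$
$$E_i(w)=w^i\Big(\frac{1-\lambda w}{\theta c}\Big)^{n-i}M(w)^n\,g(w),\qquad0\le i\le n .$$
Each $E_i$ has degree $J$ in $w$. As a polynomial in $z$, it is therefore supported on the powers $0,2,\dots,2J$. Since $zG=-cw/(1-\lambda w)$,
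$$E_i+\theta\,zG\,E_{i-1}=0\qquad(1\le i\le n). \tag{4}$$

On the unit circle, $|M|\le1$ and $|(1-\lambda w)M|\le2n^{-6}+(1-\lambda)$. The latter bound is $O(\theta c/n)$. Hence $\|E_i\|\le(O(1/n))^{n-i}\|g\|$. Also $\|g\|^2\to(v-1)/v^2$, because $\lambda^{n^9}\to0$. So
$$\sum_{i<n}\|E_i\|^2=o(1),\qquad\|E_n\|^2\le\frac{v-1}{v^2}+o(1). \tag{5}$$

Next, $GE_n=cz\,E_n(w)/(1-\lambda w)$. As $J$ is even, the coefficient of $z^{2J+1}$ in this series is
$$c\,\lambda^JE_n(1/\lambda)=M(\lambda)^n\,v\,\|g\|^2=\frac{v-1}{v}+o(1). \tag{6}$$
The last step uses $1\ge M(\lambda)^n\ge\lambda^{n^7}\to1$.

**Step 3: one episode for each sample.** A sample $(x,y)$ is encoded in $3p$ time points. The first $p$ are revealed zeros. Number the remaining ones $0,\dots,2p-1$, and set
$$r_0=0,\qquad r_i=r_{i-1}+n+1+i\,x_i\quad(1\le i\le n).$$
*Row $i$* consists of the times $r_iW+k$, for $k=0,2,\dots,2J$. The *label time* is $r_nW+2J+1$. These times are revealed, and all others among the $2p$ are missing. The values are as follows.

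- Row $0$ carries the coefficients of $E_0$ as a polynomial in $z$.
- Rows $1,\dots,n$ carry zeros.
- The label time carries $y$.
- Missing values are zero.

By (5), all values lie in $[-1,1]$. They are rational and can be computed in polynomial time without knowing $s$. The label time is at most $(n+1)D\le p/2$. Any concatenation of episodes satisfies the gap condition with $d=4p$.

**Step 4: the comparator's loss.** After $p$ revealed zeros, the recursive predictor is back in its initial state. By (1), its residuals on the $N=(n+1)(J+1)+1$ row and label times solve a system $\mathbf He^\alpha=X$. Here $\mathbf H$ is unit lower triangular, and its entries are coefficients of
$$H_s=(1+G)+\theta\sum_{j=0}^ns_jz^{(n+1+j)W}(z+zG).$$

Count the label time as part of row $n$. The lag from a point of row $i'$ to a point of row $i\ge i'$ is $(r_i-r_{i'})W+k$, with $|k|\le2J+1$. The equation $r_i-r_{i'}=n+1+j$, with $0\le j\le n$, holds only for $i'=i-1$ and $j=ix_i$. In that case $s_j=s_i^{x_i}$.

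Let $\mathbf H^\flat$ be the matrix that applies $1+G$ within each row, applies $\theta s_i^{x_i}(z+zG)$ from row $i-1$ to row $i$, and is zero otherwise. Every other contribution to $\mathbf H$ involves a coefficient of $G$ of degree at least $W-2J-2$. So the entries of $\mathbf H-\mathbf H^\flat$ have modulus at most $2\lambda^{W/4}$.

We now solve $\mathbf H^\flat e^\flat=X$. Put $\chi_i=\prod_{j\le i}s_j^{x_j}$, with $\chi_0=1$. All lags that do not involve the label time are even, while $G$ and $z$ contain only odd powers. The equations for the rows thus read
$$e^\flat_0=E_0,\qquad e^\flat_i+\theta s_i^{x_i}\,zG\,e^\flat_{i-1}=0,$$
up to degree $2J$ in $z$. By (4), the solution is $e_i^\flat=\chi_iE_i$.

At the label time, row $n$ contributes through $G$, and row $n-1$ contributes through the single term $\theta s_n^{x_n}z$. By (5) and (6), the residual there is
$$y-\chi_n\frac{v-1}{v}+o(1).$$

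The entries of $\mathbf H$ have modulus at most $1$, so forward substitution gives $\|\mathbf H^{-1}\|_{\infty\to\infty}\le2^N$. Since $N=O(n^{10})$ and $(1-\lambda)W=\Theta(n^{11})$,
$$\|e^\alpha-e^\flat\|_\infty=\|\mathbf H^{-1}(\mathbf H^\flat-\mathbf H)e^\flat\|_\infty\le2^N\cdot O(N\lambda^{W/4})=\exp(-\Omega(n^{11})).$$

It remains to count the zeros that open the next episode. The last $p$ times of the current episode come at least $p/2$ steps after the label. By (3), the imputed values there are $\exp(-\Omega(D))$. The loss on those zeros is therefore $o(1)$.

For a planted sample, $y=\chi_n$ with probability $1-\eta$. So the comparator's expected loss per episode is at most
$$\frac{v-1}{v^2}+\frac1{v^2}+4\eta+o(1)=\frac1v+4\eta+o(1). \tag{7}$$

**Step 5: the distinguisher.** Suppose that an algorithm satisfies (2). Run it on $K=\mathrm{poly}(n)$ episodes, with $K$ so large that $(pd\tau)^C(3pK)^{1-\delta}=o(K)$. Project its forecasts onto $[-1,1]$, which cannot increase its loss. Let $\bar L\in[0,4]$ be its average loss at the label times.

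On planted samples, (2) and (7) give $\mathbb E\bar L\le R(1/v+4\eta)+o(1)$, which is bounded away from $1$. On null samples, each label is a uniform sign independent of its forecast, so $\mathbb E\bar L\ge1$. Answering "null" with probability $\bar L/4$ thus has constant advantage. This contradicts the LPN assumption. $\square$

The barrier is computational. Under the gap condition, $\tilde X^{\rm REC}_t(\alpha)$ is a sum of at most $2^d$ monomials of degree at most $d$, with coefficients in $[-1,1]$ (Anava et al., 2015). Exponential weights over clipped predictors from a grid of size $(O(d2^dT))^p$ therefore has factor one and regret $O(p(d+\log T))$, by the standard bound for the squared loss (Cesa-Bianchi & Lugosi, 2006).

### 3.4. A Szegő-Type Formula for Missing Data

Following Wiener (1930), we say that a sequence $X$ *has spectrum* $\mu$, an even finite measure on the circle, if
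$$\frac1T\sum_{t\le T}X_tX_{t-k}\to\int\cos(k\omega)\,d\mu(\omega)\qquad\text{for every }k\ge0 .$$
Its *density* $f$ is that of the absolutely continuous part of $\mu$ with respect to $d\omega/2\pi$. The definition refers to the complete sequence, including the values that are never revealed.

**Theorem 3.5.**

*(a) Suppose that a sequence in $[-1,1]$ has a spectrum with density $f$. Then, for every pattern, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{L_T}T\le\Big(\int\sqrt f\Big)^2 .$$

*(b) Let $f$ be continuous, even and positive, and let $\varepsilon\in(0,1)$. There exist a constant $\sigma>0$, a random sequence in $[-1,1]$ that almost surely has spectrum $\sigma f\,d\omega/2\pi$, and a fixed periodic pattern missing at most an $\varepsilon$ fraction of the times, on which every forecaster has*
$$\liminf_{T\to\infty}\frac{\mathbb EL_T}T\ge(1-\varepsilon)\Big(\int\sqrt{\sigma f}\Big)^2 .$$

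*Proof.* (a) Apply Lemma 3.3 with $u$ equal to $X$ on $[1,T]$ and zero elsewhere. The measures with densities $|\hat u|^2/T$ converge weakly to $\mu$, since their Fourier coefficients converge. Also $\beta=O(\sqrt T)$. For any positive even trigonometric polynomial $g$, the kernel $g/\int g$ therefore gives
$$\limsup_T\frac{L_T}T\le\Big(\int g\Big)\int\frac{d\mu}{g}. \tag{8}$$

This extends to every even Borel function $g$ with values in an interval $[\delta,1/\delta]$. To see this, approximate $g$ in $L^1(\mu+d\omega)$ by continuous even functions with values in that interval, and approximate those uniformly by their Fejér means.

For $0<\delta<1$, take $g=1/\delta$ on a symmetric null set carrying the singular part of $\mu$, and $g=\min\{\sqrt f+\delta,1/\delta\}$ elsewhere. The mass of $\mu$ is at most $1$. So each of the two factors in (8) is at most $\int\sqrt f+\delta$. Let $\delta\to0$.

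(b) We first show that any continuous even $\varphi\ge0$ is the density of an absolutely continuous spectrum of some sequence bounded by $(2\int\varphi)^{1/2}$. Assume $\varphi\not\equiv0$, and split time into blocks of lengths $1,2,3,\dots$. On block $j$, use
$$\Big(2\int\varphi\Big)^{1/2}\cos(\omega_jt+\psi_j),$$
where $\omega_j$ has density proportional to $\varphi$, $\psi_j$ is uniform, and all are independent. Within a block, the product of two values at lag $k$ has mean $\int\varphi\cos(k\omega)$. Up to time $T$ there are $O(\sqrt T)$ blocks, each of length $O(\sqrt T)$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost every realization has the required spectrum.

Now choose a real even trigonometric polynomial $g=\sum_{|k|\le n}g_ke^{ik\omega}$ with $\sqrt{(1-\varepsilon)f}\le g\le\sqrt f$. Let $a=1/(2\max g)$, take $N>\max\{2n,n/\varepsilon\}$, and set $\sigma=a^2/N$. Fix a sequence $X'$ as above, with $\varphi=\sigma(f-g^2)$. For large $N$ we have $|X'_t|\le\frac12$. With independent uniform signs $\xi_i$, define
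$$X_t=X'_t+a\sum_{i\ge1}\xi_i\,g_{t-iN}.$$
The summands have disjoint supports, so $|X_t|\le1$.

In the empirical covariance at lag $k$, the terms containing a single sign or two distinct signs tend to zero almost surely, by the martingale strong law. The terms containing $\xi_i^2$ tend to $\sigma\sum_jg_jg_{j-k}$. Hence $X$ has spectrum $\sigma f\,d\omega/2\pi$.

Hide the $n$ time points before each multiple of $N$. Then $\xi_i$ is independent of everything revealed before time $iN$. The expected loss at that time is at least
$$a^2g_0^2\ge(1-\varepsilon)\,N\Big(\int\sqrt{\sigma f}\Big)^2. \qquad\square$$

### 3.5. Some Extensions

**ARMA models.** Let $H$ be the transfer function of a stationary, invertible ARMA model. Its recursive predictor replaces missing values by their forecasts and the corresponding residuals by zero. It again satisfies $U=He$, and hence (1). So Theorem 3.1 holds for ARMA predictors with the same proof.

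**Random gaps.** When data goes missing independently, Algorithm 1 does not pay the factor $V(\alpha)$. The argument combines inverse-probability weighting (Robins et al., 1994) with the mean-square analysis of erasure channels (Elia, 2005). For $q\in(0,1]$, define
$$\Gamma(z)=\sum_{k\ge1}\gamma_kz^k=\frac{q(1-P)}{1-(1-q)(1-P)},\qquad\nu_k=\frac{1-q}q\gamma_k^2,\qquad\nu=\sum_k\nu_k .$$

**Proposition 3.6.** *Fix a signal in $[-1,1]$, and reveal each value independently with probability $q$. For every $\alpha$ with $\nu<1$, Algorithm 1 satisfies $\mathbb EL_T\le\mathbb EL_T(\alpha)+O_{\alpha,q}(\sqrt T)$. For $q=1$, every $\alpha$ qualifies.*

*Proof.* The function $\Gamma$ is rational with square-summable coefficients, so they decay geometrically.

For any deterministic forecaster, put $r_t=X_t-\tilde X_t$, $\bar X=\tilde X+e/q$, and $Z=\Gamma\bar X$. The differences $\bar X_t-X_t=(m_t/q-1)r_t$ are martingale differences with variance $\frac{1-q}q\mathbb Er_t^2$. Writing $\ell_t=((1-\Gamma)X)_t^2$, we get
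$$\mathbb E(X_t-Z_t)^2=\ell_t+\sum_k\nu_k\,\mathbb Er_{t-k}^2. \tag{9}$$

The recursive predictor satisfies $\tilde X=(1-P)\big((1-q)\tilde X+q\bar X\big)$, so for it $\tilde X=Z$. By (9), its $\mathbb Er_t^2$ is at most $\sup_s\ell_s/(1-\nu)$. Summing (9) and using $\sum_kk\nu_k<\infty$ gives
$$q\sum_{t\le T}\ell_t\le(1-\nu)\,\mathbb EL_T(\alpha)+O(1).$$

For Algorithm 1, we have $\bar X=U+\frac{1-q}qe$, so Lemma 3.2 applies to $Z$. Since $e_t^2\le m_t(X_t-Z_t)^2+2e_t(Z_t-\tilde X_t)$, that lemma and (9) yield
$$\mathbb EL_T\le q\sum_{t\le T}\ell_t+\nu\,\mathbb EL_T+O(\sqrt T).$$
Combining the last two inequalities proves the claim. $\square$

## 4. Illustrative Examples

**Setting 1 (the $\ell_1$ ball).** Suppose that $\|\alpha\|_1\le r<1$. Littlewood's subordination theorem (Duren, 1970) states that composing an analytic function with a self-map of the disc that fixes $0$ does not increase its integral means. Apply it to $1/(1-rz)$ and the map $(1-P)/r$. This gives
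$$V(\alpha)\le\frac1{1-r^2},\qquad\int\frac1{|P|}\le\sum_{k\ge0}\binom{2k}{k}^2\Big(\frac r4\Big)^{2k}\le1+\frac1\pi\log\frac1{1-r^2}.$$
The Yule–Walker equations give $|\rho_k|\le r^{\lceil k/p\rceil}$, so $\tau(\alpha)\le4p^3/(1-r^2)^3$.

Thus the factor in Theorem 3.1 does not depend on the order, and the additive term is polynomial in it. If the signal's spectrum is proportional to $1/|P|^2$, Theorem 3.5 says more. Our loss is then asymptotically at most $(\int1/|P|)^2=O(\log^2\frac2{1-r})$ times the optimal linear loss on the complete data.

**Setting 2 (two baselines).** Let $X_t=1$ for all $t\ge1$, and compare with the AR(1) predictor $\alpha=r$. With complete data, always predicting zero has ratio $1/(1-r)^2$.

Now reveal only the even times. OGDIMPUTE of order one starts at zero, imputes z, and sees only zero gradients. Its loss is $F$, while the comparator's is $(1-r^2)^2F+O(1)$. Its ratio is therefore $V(\alpha)^2$. Table 1 lists these values next to our bounds.

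| | $r=0.5$ | $r=0.9$ | $r=0.99$ |
|---|---|---|---|
| Predicting zero (Setting 2) | 4 | 100 | 10000 |
| OGDIMPUTE of order one (Setting 2) | 1.78 | 27.7 | 2525 |
| Algorithm 1, worst case (Theorem 3.1) | 1.33 | 5.26 | 50.3 |
| Algorithm 1, AR spectrum (Theorem 3.5) | 1.15 | 2.11 | 4.57 |

*Table 1. Asymptotic loss ratios, rounded from the formulas above. The last row is measured against the complete-data loss, and the others against the recursive predictor.*

## 5. Discussion and Conclusion

Under the LPN assumption, $V$ is the best competitive ratio that a polynomial-time algorithm can achieve against recursive AR predictors of variance at most $V$. With unlimited computation the ratio is one. The algorithm that attains $V$ also attains the error $(\int\sqrt f)^2$, which is minimax in the sense of Theorem 3.5.

Several questions remain. Theorem 3.4 concerns the whole class $\mathcal K(p,V,\tau)$, and smaller classes such as the $\ell_1$ ball may admit better ratios. It would also be interesting to know whether $V(\alpha)$ can be replaced by a quantity that depends on the pattern, such as the largest Kalman prediction variance along it. Finally, we do not know the counterpart of Theorem 3.5 when the gaps have a prescribed maximal length.
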